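\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RFF}{\mathrm{RFF}}
\newcommand{\ORF}{\mathrm{ORF}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}

\title{Orthogonal Random Features: A Short Proof of the Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yu, Suresh, Choromanski,
Holtmann-Rice and Kumar on the variance of Orthogonal Random Features (ORF) for
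the Gaussian kernel. One integration by parts shows that the mean product of two
features solves a damped oscillator equation, and one completed square bounds
the error of an explicit approximate solution. The proof needs no series,
special functions or high moments. It also gives more than the original
statement. In dimension $d$ and at normalized distance $z$, the remainder
$f(z)/d^2$, for which the original proof has $f$ growing faster than $e^{z^2}$,
becomes $1/d^2$, and the estimate is two-sided. We also apply the argument to
features of fixed length.
\end{abstract}

\section{Introduction}

Random features make kernel methods practical on large datasets by replacing a
kernel with an inner product of finite-dimensional vectors
\cite{rahimi2007}. The quality of the replacement is governed by its variance,
which depends on how the features are coupled.

Consider the Gaussian kernel $K(\bx,\by)=e^{-\|\bx-\by\|^2/2\sigma^2}$ on
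$\mathbb{R}^d$. Throughout, $\bz=(\bx-\by)/\sigma$ and $z=\|\bz\|$, so that
$K(\bx,\by)=e^{-z^2/2}$. Given random frequencies $\bw_1,\dots,\bw_D$, the
features $D^{-1/2}\sin(\bw_i^T\bx/\sigma)$ and $D^{-1/2}\cos(\bw_i^T\bx/\sigma)$
produce the estimate
\begin{equation}
\hat K(\bx,\by)=\frac1D\sum_{i=1}^D a_i,\qquad a_i=\cos(\bw_i^T\bz).
\label{eq:estimator}
\end{equation}
Random Fourier Features (RFF) use independent standard Gaussian frequencies.
Orthogonal Random Features (ORF), introduced by Yu et al.\ \cite{yu2016}, keep
the Gaussian marginals and make the frequencies orthogonal. The main theorem of
\cite{yu2016} (Theorem 1 there) says that ORF is unbiased and that, for
$D\le d$ and some function $f$, its variance is at most $V_{D,d}(z)+f(z)/d^2$,
where
\[
V_{D,d}(z)=\frac1{2D}\left(\bigl(1-e^{-z^2}\bigr)^2-\frac{D-1}{d}\,e^{-z^2}z^4\right).
\]

The whole difficulty lies in estimating $\E[a_1a_2]$ to within $\cO(d^{-2})$.
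The existing approach is to compute this quantity exactly and then to analyze
the formula for large $d$. We show that it need not be computed. As a function
of $z$ it solves a linear differential equation, and the claimed approximation
can be verified by substituting it into that equation.

Section \ref{sec:ORF} states the theorem, with $f\equiv1$, and reduces it to the
estimate of $\E[a_1a_2]$. Section \ref{sec:proof} proves that estimate. These
two sections are self-contained. Section \ref{sec:extensions} gives two further
uses of the argument.

\section{Related Works}
\label{sec:related}

Yu et al.\ \cite{yu2016} expand the cosine in a Taylor series and each term by
the binomial theorem. They evaluate mixed moments of the spherical and $\chi$
distributions, approximate the resulting ratios of double factorials with an
auxiliary lemma on products, and sum the double series. Absolute values are taken
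in an alternating series, so their remainder grows rapidly with $z$.

Choromanski et al.\ \cite{choromanski2018} treat general radial kernels, using
Bessel functions evaluated at the length of $\bw_1+\bw_2$. The work closest to
ours is that of Reid et al.\ \cite{reid2023}, whose route is the simplest earlier
one that we know. They note that $\|\bw_1+\bw_2\|$ has the $\chi_{2d}$
distribution, integrate the Bessel series against it, and obtain
\cite[Theorem 4.5]{reid2023}
\begin{equation}
\E[a_1a_2]=\frac{\Gamma(d/2)}{\Gamma(d)}\sum_{k=0}^\infty
\frac{(-z^2)^k}{2^kk!}\,\frac{\Gamma(k+d)}{\Gamma(k+d/2)} .
\label{eq:series}
\end{equation}
Their Corollary 4.6 then recovers the asymptotic variance ratio of
\cite{yu2016}. To prove the variance bound this way, one must derive
(\ref{eq:series}), expand every coefficient in $1/d$ with an error controlled
for all $k$, and sum both the main terms and the errors. We take the reduction to
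$\bw_1+\bw_2$ from these works and replace everything after it. Table
\ref{table:comparison} compares the arguments. Demni and Kadri \cite{demni2024}
give exact Bessel formulas for a different estimator, with frequencies of fixed
length, which we discuss in Section \ref{sec:extensions}.

The tools we use are classical. The integration by parts is the Stein identity
for the gamma distribution (see \cite{diaconis1991}). Estimating a
characteristic function through a differential equation is the idea of
Tikhomirov's method \cite{tikhomirov1980}. Our equation is Kummer's equation for
the series (\ref{eq:series}), written in the variable $z$, and energy functions
like ours are standard for second-order equations \cite[Section 7.31]{szego1975}.
What we contribute is their use in this problem, which to our knowledge is new.
No result from these references is assumed below.

\begin{table}[t]
\small
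\centering
\begin{tabular}{l|p{3.6cm}|p{3.7cm}|p{2.8cm}}
\hline
Argument & Description of $\E[a_1a_2]$ & Passage to large $d$ & Remainder\\
\hline
Yu et al.\ \cite{yu2016} & Double series, from mixed moments of all orders
& Estimate every term, then sum twice & Grows like $z^8e^{z^2}/d^2$ or faster\\
\hline
Reid et al.\ \cite{reid2023} & Series (\ref{eq:series}), from moments of all orders
& Asymptotics of the series & Asymptotic statement\\
\hline
\textbf{This paper} & Equation (\ref{eq:ode}), from one integration by parts
& Substitute one function, complete one square & $1/d^2$ for all $z$\\
\hline
\end{tabular}
\caption{Three routes to the variance of ORF.}
\label{table:comparison}
\end{table}

\section{Variance of Orthogonal Random Features}
\label{sec:ORF}

We begin with the familiar calculation for one Gaussian frequency.

\begin{lemma}
\label{lem:RFF}
If $\bw\sim N(0,\bI_d)$, then $\cos(\bw^T\bz)$ has mean $e^{-z^2/2}$ and variance
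$\frac12(1-e^{-z^2})^2$. In particular, RFF is unbiased with variance
$\frac1{2D}(1-e^{-z^2})^2$.
\end{lemma}

\begin{proof}
The mean is the Gaussian characteristic function. Since
$\cos^2\theta=\frac12(1+\cos2\theta)$, the variance is
$\frac12(1+e^{-2z^2})-e^{-z^2}$.
\end{proof}

To define ORF, let $\bQ$ be a uniformly (Haar) distributed $d\times d$ orthogonal
matrix with rows $\bu_1^T,\dots,\bu_d^T$. Let $s_1,\dots,s_d$ be $\chi_d$
variables, independent of each other and of $\bQ$. For $D\le d$, the estimator
$K_{\ORF}$ is (\ref{eq:estimator}) with $\bw_i=s_i\bu_i$. The following contains
Theorem 1 of \cite{yu2016}.

\begin{theorem}
\label{thm:main}
For all $1\le D\le d$ and all $\bx,\by\in\mathbb{R}^d$, we have
$\E[K_{\ORF}(\bx,\by)]=e^{-z^2/2}$ and
\[
\left|\Var\bigl(K_{\ORF}(\bx,\by)\bigr)
-\frac1{2D}\left(\bigl(1-e^{-z^2}\bigr)^2-\frac{D-1}{d}\,e^{-z^2}z^4\right)\right|
\le\frac1{d^2}.
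\]
\end{theorem}

\begin{proof}
Each $\bw_i$ has a uniform direction and an independent $\chi_d$ length, so
$\bw_i\sim N(0,\bI_d)$. Lemma \ref{lem:RFF} gives the mean, and also the variance
when $D=1$. For $D\ge2$, the $a_i$ are exchangeable, so
\begin{equation}
\Var\bigl(K_{\ORF}(\bx,\by)\bigr)
=\frac{(1-e^{-z^2})^2}{2D}+\frac{D-1}{D}\Bigl(\E[a_1a_2]-e^{-z^2}\Bigr).
\label{eq:variance}
\end{equation}
Inserting Lemma \ref{lem:pair} below finishes the proof.
\end{proof}

\begin{lemma}[Section \ref{sec:proof}]
\label{lem:pair}
For all $d\ge2$ and $z\ge0$,
\[
\left|\E[a_1a_2]-e^{-z^2}\left(1-\frac{z^4}{2d}\right)\right|\le\frac1{d^2}.
\]
\end{lemma}

The constant remainder makes the result usable in low dimension. By
(\ref{eq:variance}) and Lemma \ref{lem:pair}, ORF has strictly smaller variance
than RFF whenever $2\le D\le d$ and $d>2e^{z^2}/z^4$. At $z=2$ this holds for
$d\ge7$. At the same point, the remainder displayed in
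\cite[Appendix A.3]{yu2016} exceeds $10^4/d^2$.

For $D>d$, ORF uses independent blocks of $d$ frequencies. Averaging $m$ blocks
divides the variance by $m$, which gives the following.

\begin{corollary}
If $D=md$ for a positive integer $m$, then
\[
\left|\Var\bigl(K_{\ORF}(\bx,\by)\bigr)
-\frac1{2D}\left(\bigl(1-e^{-z^2}\bigr)^2-\frac{d-1}{d}\,e^{-z^2}z^4\right)\right|
\le\frac1{dD}.
\]
\end{corollary}

\section{Proof of Lemma \ref{lem:pair}}
\label{sec:proof}

We need one inequality. It says that a heavily damped oscillator that starts at
rest hardly moves under a small force.

\begin{lemma}
\label{lem:energy}
Let $\eps\in C^2[0,\infty)$ and $q\in C[0,\infty)$, with $\eps(0)=\eps'(0)=0$.
Suppose that $\eps''+\gamma\eps'+2d\,\eps=q/d$ for $z>0$, where
$\gamma(z)\ge d/(2z)$. Then
\[
\eps(z)^2\le\frac1{2d^4}\int_0^z s\,q(s)^2\,ds .
\]
\end{lemma}

\begin{proof}
Using the equation and then completing the square in $\eps'$,
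\[
\bigl((\eps')^2+2d\,\eps^2\bigr)'=\frac{2q}{d}\,\eps'-2\gamma(\eps')^2
\le\frac{q^2}{2\gamma d^2}\le\frac{z\,q^2}{d^3}.
\]
Integrate from $0$ and discard $(\eps')^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
\emph{Two frequencies become one.} The pairs $(\bw_1,\bw_2)$ and $(\bw_1,-\bw_2)$
have the same law, so the product formula for cosines gives
\[
\E[a_1a_2]=\E\cos\bigl((\bw_1+\bw_2)^T\bz\bigr).
\]
Given $s_1$ and $s_2$, the vector $\bw_1+\bw_2=\bQ^T(s_1,s_2,0,\dots,0)^T$ is
uniform on the sphere of radius $r=(s_1^2+s_2^2)^{1/2}$. It therefore equals
$r\bu$, where $r\sim\chi_{2d}$ and $\bu$ is an independent uniform unit vector.
Thus $\E[a_1a_2]=\E\cos(r\bu^T\bz)$ depends on $\bz$ only through $z$. Call it
$\psi(z)$. Since $\E r^2<\infty$, we may differentiate twice under the
expectation. In particular $\psi\in C^2[0,\infty)$, $\psi(0)=1$ and $\psi'(0)=0$.

\medskip
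\emph{Integration by parts.} Put $g=\cos(r\bu^T\bz)$. The density of $r$ is
proportional to $r^{2d-1}e^{-r^2/2}$, and
$\int_0^\infty\partial_r\bigl(r^{2d}e^{-r^2/2}g\bigr)\,dr=0$ for each $\bu$. Hence
\[
\E\bigl[-r^2g+r\,\partial_rg+2d\,g\bigr]=0 .
\]
Now $-r^2g=\Delta_{\bz}\,g$ and $r\,\partial_rg=\bz^T\nabla_{\bz}\,g$. On radial
functions, these two operators are $\partial_z^2+\frac{d-1}{z}\partial_z$ and
$z\,\partial_z$. So for $z>0$,
\begin{equation}
L\psi:=\psi''+\gamma\psi'+2d\,\psi=0,\qquad
\gamma(z)=z+\frac{d-1}{z}\ge\frac d{2z}.
\label{eq:ode}
\end{equation}

\medskip
\emph{Substitution.} For a polynomial $p$, the product rule gives
\begin{equation}
L\bigl(e^{-z^2}p\bigr)
=e^{-z^2}\left(p''+\Bigl(\frac{d-1}{z}-3z\Bigr)p'+2z^2p\right).
\label{eq:product}
\end{equation}
Take $p=1-z^4/(2d)$. Then $(d/z)\,p'=-2z^2$ cancels the leading term of $2z^2p$,
and what is left is
\[
L\bigl(e^{-z^2}p\bigr)=-\frac qd,\qquad q(z)=e^{-z^2}\bigl(z^6-6z^4+4z^2\bigr).
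\]
The error $\eps=\psi-e^{-z^2}p$ thus satisfies $L\eps=q/d$ and
$\eps(0)=\eps'(0)=0$. By Lemma \ref{lem:energy}, $|\eps|\le C/d^2$, where
$C^2=\frac12\int_0^\infty s\,q(s)^2\,ds$ is a finite absolute constant. This
already proves the theorem of \cite{yu2016}. To see that $C<1$, put $t=s^2$ and
use $\int_0^\infty t^ne^{-2t}\,dt=n!/2^{n+1}$:
\[
C^2=\frac14\int_0^\infty e^{-2t}\bigl(t^3-6t^2+4t\bigr)^2\,dt
=\frac14\left(\frac{45}8-\frac{45}2+33-18+4\right)=\frac{17}{32}.\qedhere
\]
\end{proof}

\section{General Applicability of the Argument}
\label{sec:extensions}

The proof of Theorem \ref{thm:main} is complete. We record two other consequences
of Lemma \ref{lem:energy}.

\medskip
\noindent\textbf{The next term.}
Let $p_2=z^4-z^6+z^8/8$, so that $e^{-z^2}p_2'/z=q$. By (\ref{eq:product}),
adding $p_2/d^2$ to $p$ cancels the residual $-q/d$. The new residual is
$d^{-2}e^{-z^2}$ times a polynomial that does not depend on $d$. Lemma
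\ref{lem:energy} then gives, uniformly in $z$,
\[
\E[a_1a_2]=e^{-z^2}\left(1-\frac{z^4}{2d}+\frac{z^4-z^6+z^8/8}{d^2}\right)+\cO(d^{-3}).
\]
Since $p_2(1)>0$, the order $d^{-2}$ of the remainder in Theorem \ref{thm:main}
cannot be improved, even in the upper bound alone.

\medskip
\noindent\textbf{Frequencies of fixed length.}
Yu et al.\ also study the estimator $K_{\ORF'}$, which has $\bw_i=\sqrt d\,\bu_i$.
Here even the integration by parts is unnecessary.

\begin{theorem}[Appendix \ref{app:fixed}]
\label{thm:fixed}
For $d\ge2$, $1\le D\le d$ and all $\bx,\by\in\mathbb{R}^d$,
\[
\left|\E[K_{\ORF'}(\bx,\by)]-e^{-z^2/2}\left(1-\frac{z^4}{4d}\right)\right|\le\frac2{d^2},
\]
and, with an absolute implied constant,
\[
\Var\bigl(K_{\ORF'}(\bx,\by)\bigr)
=V_{D,d}(z)+\frac{z^4e^{-z^2}\bigl(1-4e^{-z^2}\bigr)}{2Dd}+\cO(d^{-2}).
\]
\end{theorem}

The first estimate appears, with an unspecified absolute constant, in work of
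Bobkov, Chistyakov and G\"otze \cite{bobkov2020}. Exact formulas for the mean and
variance are in \cite{demni2024}. The second estimate calls for a small correction
to Theorem 2 of \cite{yu2016}, which bounds this variance by
$V_{D,d}(z)+f(z)/d^2$. That bound fails when $z^2>\ln4$, $D$ is fixed and
$d\to\infty$. It is valid with remainder $\cO(1/(Dd))$, and hence valid as stated
when $D$ is proportional to $d$.

\section{Conclusions}

The variance bound for Orthogonal Random Features follows from an integration by
parts and an energy inequality. Because the error is never split into a series,
no cancellation is lost, and the remainder is at most $1/d^2$ at every distance.
The argument depends on rotation invariance, so it does not apply to the
Hadamard-based features that were also proposed in \cite{yu2016}.

\appendix

\section{Proof of Theorem \ref{thm:fixed}}
\label{app:fixed}

Let $\bu$ be a uniform unit vector and put
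$\varphi(z)=\E\cos(\sqrt{2d}\,\bu^T\bz)$. The Laplacian in $\bz$ multiplies this
cosine by $-2d$, so
\[
L_0\varphi:=\varphi''+\frac{d-1}{z}\,\varphi'+2d\,\varphi=0,
\qquad\varphi(0)=1,\quad\varphi'(0)=0.
\]
The product rule gives
$L_0(e^{-z^2}p)=e^{-z^2}\bigl(p''+(\frac{d-1}{z}-4z)p'+4z^2p\bigr)$.
For $p=1-z^4/d$ this equals $-q_0/d$, where
\[
q_0(z)=4e^{-z^2}\bigl(z^6-4z^4+2z^2\bigr),\qquad
\int_0^\infty s\,q_0(s)^2\,ds=8\left(\frac{45}8-15+15-6+1\right)=5 .
\]
Since $(d-1)/z\ge d/(2z)$, Lemma \ref{lem:energy} applies and gives
\begin{equation}
\left|\varphi(z)-e^{-z^2}\left(1-\frac{z^4}{d}\right)\right|
\le\frac{\sqrt{5/2}}{d^2}\le\frac2{d^2}.
\label{eq:fixed}
\end{equation}
The vectors $\bw_1$, $2\bw_1$ and $\bw_1\pm\bw_2$ are uniform on spheres of radii
$\sqrt d$, $2\sqrt d$ and $\sqrt{2d}$. Therefore, as in \cite{demni2024},
\[
\E[a_1]=\varphi(z/\sqrt2),\qquad
\E[a_1^2]=\frac{1+\varphi(\sqrt2\,z)}2,\qquad
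\E[a_1a_2]=\varphi(z).
\]
The first identity and (\ref{eq:fixed}) give the estimate of the mean. A
polynomial times a Gaussian is bounded, so squaring that estimate gives
$(\E[a_1])^2=e^{-z^2}(1-z^4/(2d))+\cO(d^{-2})$ uniformly in $z$. Consequently,
\begin{align*}
\E[a_1^2]-(\E[a_1])^2
&=\frac{(1-e^{-z^2})^2}{2}+\frac{z^4e^{-z^2}(1-4e^{-z^2})}{2d}+\cO(d^{-2}),\\
\E[a_1a_2]-(\E[a_1])^2
&=-\frac{z^4e^{-z^2}}{2d}+\cO(d^{-2}).
\end{align*}
The variance of $K_{\ORF'}(\bx,\by)$ is $1/D$ times the first line plus $(D-1)/D$
times the second. \qed

\end{document}
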